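# Minimax tail risk over $\ell_p$-balls for $\ell_q$-error

Claude

*Autonomous unpublished manuscript*

**Summary.** A vector in an $n$-dimensional $\ell_p$-ball is observed in Gaussian white noise and estimated under $\ell_q$ loss. Donoho and Johnstone, and later Zhang, found the exact asymptotics of the minimax expected loss. We find the exact asymptotics of the minimax $(1-\alpha)$-quantile of the loss, and of the minimax average over the worst fraction $\alpha$ of outcomes. The result covers all $p\in(0,\infty]$ and $q\in[1,\infty)$, with no restriction on the radius or on how fast $\alpha$ tends to zero. The expected loss is the case $\alpha=1$. Depending on the regime, the answer is a univariate Bayes-minimax value, a deterministic recovery error, or a sum of the two. For squared error and sparse balls it is explicit, and it separates soft thresholding, which remains optimal, from hard thresholding, which does not.

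*Mathematics Subject Classification:* 62C20, 62F12, 60F10

## 1 Introduction

Let $y=\theta+z$, where $z\sim N_n(0,\sigma^2I)$ and $\theta$ belongs to $\Theta=\{\theta\in\mathbb R^n:\|\theta\|_p\le r\}$. An estimator $\hat\theta$ incurs the loss $L=\|\hat\theta-\theta\|_q^q$. We fix $p\in(0,\infty]$ and $q\in[1,\infty)$ and take $\sigma=1$. For general $\sigma$, replace $r$ by $r/\sigma$ and multiply all risks by $\sigma^q$.

Donoho and Johnstone (1994, Theorem 5) proved that the minimax expected loss satisfies
$$R_N^*\sim n\rho(\eta),\qquad \eta=rn^{-1/p},\tag{1}$$
provided that $p\ge q$ or $\log n=o(r^2)$. Here $\rho(\eta)$ is the largest Bayes risk for a single normal mean among priors with $E|\mu|^p\le\eta^p$. Zhang (2012) treated the remaining, highly sparse, balls; see also Johnstone (2019, Chap. 13) and Han and Niles-Weed (2024). For sparse classes, Johnstone (1994) and Guo, Weng and Maleki (2022) obtained higher-order terms. All of these results concern the expectation of $L$.

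Much less is known about its tail. For $\alpha\in(0,1]$ define
$$R_\alpha^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}\ \sup_{\mathbb Q\le P_\theta/\alpha}E_{\mathbb Q}L,\qquad
M_\alpha^*=\inf_{\hat\theta}\sup_{\theta\in\Theta}\ \inf\{x\ge0:P_\theta(L>x)\le\alpha\},$$
where $\mathbb Q$ ranges over probability laws of $y$. The supremum over $\mathbb Q$ is the average of $L$ over its worst fraction $\alpha$ of outcomes, which we call the *tail risk*. Thus $R_1^*=R_N^*$ and $M_\alpha^*\le R_\alpha^*$.

Ma, Verchand and Samworth (2024) determine minimax quantiles in many models up to constant factors, and Esposito (2026) gives further lower bounds. El Hanchi, Maddison and Erdogdu (2024) obtain the exact value for an unconstrained Gaussian mean. In this paper we evaluate both $R_\alpha^*$ and $M_\alpha^*$ over $\ell_p$-balls *up to a factor $1+o(1)$, for every radius and every level*.

Throughout, $r>0$ and $\alpha$ may depend on $n$ in any way, and
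$$t=\log(1/\alpha),\qquad u=\sqrt{2t},\qquad \tau=t/n,\qquad \Lambda=\sqrt{2\log n}.$$
When $\eta<1$ and $p<\infty$ we also put $\lambda=\sqrt{2\log\eta^{-p}}$.

### Results for squared error

Let $\delta_\lambda(x)=\operatorname{sgn}(x)(|x|-\lambda)_+$ be the soft threshold, applied to vectors coordinatewise. For $p<2$ and $x\ge0$ set
$$\psi(x)=x+G(x),\qquad G(x)=\max\{(2a-1)a^{-p}:\ a\ge1,\ (a-1)^2\le xa^p\}.\tag{2}$$

**Theorem 1** *Let $q=2$, $p<2$, $\eta\to0$ and $u+\Lambda=o(r)$. Put $B=r^p\lambda^{2-p}$. Then*
$$R_\alpha^*\sim B\,\psi(u^2/B),$$
*and the same holds for $M_\alpha^*$ if $\limsup\alpha<1$. The estimator $\delta_\lambda(y)$, which does not depend on $\alpha$, attains this value.*

Since $\psi(0)=1$, the choice $\alpha=1$ gives back the Donoho–Johnstone value $B$. For the $\ell_1$-ball the theorem reads
$$R_\alpha^*\sim\tfrac14\big(u+\sqrt{u^2+4r\lambda}\big)^2 .$$
For $1<p<2$ there is a phase transition. The maximizer in (2) stops at $a_*=p/(2p-2)$, and from that point on $\psi$ is affine.

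Suitably tuned soft and hard thresholds are both asymptotically minimax for expected loss. Their tails are different.

**Corollary 2** *In Theorem 1 suppose that $u^2/B\to x\in(0,\infty)$. For any thresholds $\kappa=\kappa(n)$, the maximum tail risk of the rule $\hat\theta_i=y_i1\{|y_i|>\kappa\}$, divided by $R_\alpha^*$, has lower limit greater than $1$. If $\limsup\kappa/\lambda\le1$, the ratio tends to infinity.*

### Results for $\ell_q$ loss

The general answer involves two quantities, neither of which refers to the dimension.

The first is univariate. For a law $Q$ of a pair $(\mu,X)$ of real variables, let
$$\rho(Q)=\inf_dE_Q|d(X)-\mu|^q,\qquad K(Q)=E_Q\,D\big(Q_{X|\mu}\,\|\,N(\mu,1)\big),$$
where $D$ is relative entropy. Call $Q$ *admissible* if $\|\mu\|_{L^p(Q)}\le\eta$ and $K(Q)\le\tau$. Define
$$\rho(\eta,\tau)=\sup\{\rho(Q):Q\text{ admissible}\}.$$
Nature now chooses the prior and may also distort the noise, within an entropy budget. In particular $\rho(\eta,0)=\rho(\eta)$.

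The second quantity is deterministic. For $\theta,y\in\mathbb R^k$ and arbitrary parameters $r,u,\Lambda\ge0$, let
$$c_\Lambda(\theta,y)=\sum_{\theta_i\ne0}(y_i-\theta_i)^2+\sum_{\theta_i=0}(y_i^2-\Lambda^2)_+ .$$
Call $\theta$ *feasible* for $y$ if $\|\theta\|_p\le r$ and $c_\Lambda(\theta,y)\le u^2$. With $\sup\emptyset=0$, define
$$\Gamma(r,u,\Lambda)=\sup_{k\ge1}\ \sup_{y\in\mathbb R^k}\ \inf_{d\in\mathbb R^k}\ \sup\{\|d-\theta\|_q^q:\theta\text{ feasible for }y\}.$$
For $\Lambda=0$ this is the error of optimal recovery of an $\ell_p$-ball under noise of Euclidean norm at most $u$. Finally, let $c_q=E|N(0,1)|^q$, and consider the condition
$$p\ge q\quad\text{or}\quad u+\Lambda=o(r).\tag{H}$$

**Theorem 3** *As $n\to\infty$ we have $R_\alpha^*\sim S$, and also $M_\alpha^*\sim S$ if $\limsup\alpha<1$, where $S$ is as follows.*

1. *If (H) holds, and either $q\le2$, or $2<q<p$ and $r^q=o(n+u^q)$, then*
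$$S=n\rho(\eta,\tau).$$
2. *If $p<q$ and $r=O(u+\Lambda)$, then*
$$S=\Gamma(r,u,\Lambda).$$
3. *If (H) holds, $q>2$ and $p\le q$, then*
$$S=(u\wedge r)^q+n\rho(\bar\eta),\qquad \bar\eta^p=(r^p-u^p)_+/n.$$
4. *If $2<q<p$ and $n+u^q=O(r^q)$, then*
$$S=nc_q+\Gamma(r,u,0).$$

Every sequence $(r,\alpha)$ has a subsequence that falls under one of the four cases, so the list is complete.

### Discussion and remarks

1. At $\alpha=1$, condition (H) is the hypothesis of (1), and Cases 1, 3 and 4 reduce to (1). Case 2 reduces to the highly sparse regime of Zhang (2012), where $\Gamma$ is given by (13) and (14) below. The new content is the case $\alpha<1$.

2. The univariate formula cannot hold throughout, because $\rho(\eta,\tau)=\infty$ for every $\tau>0$ when $q>\max(p,2)$. Under (H), Case 3 then gives $R_\alpha^*\sim R_N^*+(2t)^{q/2}$. The extra error sits in one coordinate, as in the large deviations of heavy-tailed sums (Nagaev 1969).

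3. For $p=q=2$, Pinsker's value $\eta^2/(1+\eta^2)$ extends to
$$\rho(\eta,\tau)=\sup\Big\{\frac{vs^2}{\beta^2v+s^2}:\ 0<v\le\eta^2,\ (1-\beta)^2v+s^2-1-\log s^2\le2\tau\Big\}.\tag{3}$$
In general we have no closed form for $\rho(\eta,\tau)$ or $\Gamma$, and the optimal estimators depend on $p,q,r$ and $\alpha$.

4. Several of our tools are borrowed. The reduction to one coordinate is that of Donoho and Johnstone, and priors with one spike per block are standard (Johnstone 2019). The change of measure in Sect. 3 is the sphere-packing argument of information theory (Marton 1974; Csiszár and Körner 1981). Ordentlich and Weissman (2006) study large deviations of coordinatewise rules for a known source. Fauß, Dytso and Poor (2020) maximize mean squared error over entropy balls around a Gaussian law. Links between estimation and deterministic recovery appear in Donoho (1994) and, for large deviations, in Puhalskii and Spokoiny (1998).

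### Outline of the paper

Section 2 proves the upper bound $R_\alpha^*\le n\rho(\eta,\tau)$, and Sect. 3 gives conditions under which it is sharp. Section 4 proves Theorem 1 and Corollary 2. Theorem 3 is proved in Sect. 5 (Case 1), Sect. 6 (Case 2) and Sect. 7 (Cases 3 and 4). The Appendix contains properties of $\psi$ and $\Gamma$ and the proof of (3).

Since the assertions concern limits, we pass to subsequences freely. Estimates for a given estimator are uniform in $\theta\in\Theta$ and $\mathbb Q\le P_\theta/\alpha$.

## 2 A Bayes-minimax upper bound

Write $V=n\rho(\eta,\tau)$, $V_0=n\rho(\eta)$ and $Z=X-\mu$. Given $\theta\in\Theta$ and $\mathbb Q\le P_\theta/\alpha$, let $\bar Q$ be the law of $(\theta_I,y_I)$, where $y\sim\mathbb Q$ and $I$ is an independent uniform index. Let $\mathcal Q_n$ be the convex hull of all such laws.

**Proposition 4** *Every member of $\mathcal Q_n$ is admissible, and*
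$$R_\alpha^*\le n\sup_{Q\in\mathcal Q_n}\rho(Q)\le V .$$

*Proof.* The functional $K$ is convex, by joint convexity of $D$. Since $P_\theta$ is a product measure, the marginals $\mathbb Q_i$ satisfy
$$nK(\bar Q)\le\sum_iD(\mathbb Q_i\|N(\theta_i,1))\le D(\mathbb Q\|P_\theta)\le t .$$
The moment condition is clear, so all members of $\mathcal Q_n$ are admissible.

For the rule $\hat\theta_i=d(y_i)$ we have $E_{\mathbb Q}L=nE_{\bar Q}|d(X)-\mu|^q$. The set $\{d:|d|\le r\}$ is convex and weakly compact in $L^2(N(0,1))$. Under $Q\in\mathcal Q_n$ we have $|\mu|\le r$, and $X$ has a density. Hence $d\mapsto E_Q|d(X)-\mu|^q$ is convex and norm continuous on this set, and so weakly lower semicontinuous. It is also affine in $Q$. The minimax theorem (Sion 1958, Theorem 4.2′) allows us to exchange $\inf_d$ and $\sup_Q$. ∎

### Facts used below

From Donoho and Johnstone (1994, Proposition 10 and Theorems 5 and 15) we take the following. The function $\rho(\eta)$ is positive for $\eta>0$, continuous and nondecreasing. It is concave in $\eta^p$ when $p<\infty$, and it tends to $c_q$ as $\eta\to\infty$. As $\eta\to0$,
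$$\rho(\eta)\sim\eta^q\quad(p\ge q),\qquad\rho(\eta)\sim\eta^p\lambda^{q-p}\quad(p<q).\tag{4}$$
In the first case the uniform prior on $\{\pm\eta\}$ has Bayes risk $\sim\eta^q$. In the second case, if $\Lambda=o(r)$, the maximum expected loss of $\delta_\lambda(y)$ is $\sim V_0$.

We also use three standard inequalities. First, for any event $A$,
$$\mathbb Q(A)\log(1/P(A))\le D(\mathbb Q\|P)+\log2.\tag{5}$$
Second, a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. Third, a vector $z$ whose law has relative entropy at most $s$ with respect to $N(0,I)$ can be coupled with $z^0\sim N(0,I)$ so that $E\|z-z^0\|_2^2\le2s$ (Talagrand 1996). Applied conditionally on $\mu$, this gives a standard normal $Z_0$, independent of $\mu$, with
$$E(Z-Z_0)^2\le2K(Q).\tag{6}$$

Two laws will recur. Under the *null law*, $\mu=0$ and $X\sim N(0,1)$. Under the *spike law* $Q_{k,a}$, where $0<k\le n$, the variable $\mu$ takes each of the values $\pm a$ with probability $k/2n$ and is otherwise zero, while $X\sim N(0,1)$ is independent of $\mu$. Its Bayes rule is $d=0$, so
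$$n\rho(Q_{k,a})=ka^q,\qquad Q_{k,a}\text{ is admissible if }k^{1/p}a\le r\text{ and }k^{1/2}a\le u.\tag{7}$$

## 3 Sharpness of the Bayes-minimax bound

Call a sequence $W$ a *lower bound* if for every $\varepsilon>0$ there are priors on $\mathbb R^n$ for which
$$\beta_n=\inf_{\hat\theta}P\{\theta\in\Theta,\ L\ge(1-\varepsilon)W\}$$
either tends to $1$ or eventually exceeds $\alpha$. If $\beta_n\to1$ we call the bound *sure*.

When $P_\theta(L\ge x)=\beta$, the tail risk is at least $x\min(1,\beta/\alpha)$. So a lower bound satisfies $R_\alpha^*\ge(1-o(1))W$. It also satisfies $M_\alpha^*\ge(1-o(1))W$ if $\limsup\alpha<1$.

Let $\rho^h(Q)$ be the Bayes risk for the truncated loss $(|d-\mu|\wedge h)^q$. Like $\rho(Q)$, it is concave in $Q$.

**Proposition 5** *Let $Q=Q_n$ be admissible and put $W=n\rho^h(Q)$, where $h=h_n$ satisfies $h^q=o(W)$. Then $W$ is a lower bound, and it is sure if $t$ is bounded.*

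*Proof.* Suppose first that $t$ is bounded. Let $P$ have the same $\mu$-marginal as $Q$, with $X|\mu\sim N(\mu,1)$. For any function $0\le\ell\le h^q$, the triangle inequality for square roots of densities gives
$$\big|\sqrt{E_Q\ell}-\sqrt{E_P\ell}\big|\le h^{q/2}\big\|\sqrt{dQ}-\sqrt{dP}\big\|_2\le\sqrt{h^qK(Q)} .$$
Replacing $Q$ by $P$ therefore changes $\sqrt W$ by at most $\sqrt{h^qt}=o(\sqrt W)$. So we may assume that either $K(Q)=0$ or $t\to\infty$.

Choose $k\to\infty$ with $kh^q=o(W)$. If $p<\infty$, replace the part of $Q$ on $\{|\mu|^p>r^p/k\}$ by the same mass of the null law. This mass is at most $k/n$. Then, for every $p$, mix the result with the null law, giving the latter weight $\varepsilon$. The new law $Q'$ satisfies
$$nK(Q')\le(1-\varepsilon)t,\qquad W':=n\rho^h(Q')\ge(1-\varepsilon)(W-kh^q).$$

Let $\mathbb Q$ make the pairs $(\theta_i,y_i)$ i.i.d. with law $Q'$. If $p<\infty$, then $\sum|\theta_i|^p$ has mean at most $(1-\varepsilon)r^p$ and variance at most $r^{2p}/k$. Hence $\mathbb Q(\theta\in\Theta)\to1$. For $p=\infty$ this is automatic.

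Let $g(x)$ be the minimal posterior truncated risk given $X=x$, so that $nEg(X)=W'$. Fix any estimator. Given $y$, its truncated losses in the $n$ coordinates are independent, lie in $[0,h^q]$, and have means at least $g(y_i)$. Thus
$$E_{\mathbb Q}e^{-\varepsilon L/h^q}\le E_{\mathbb Q}\prod_i\Big(1-(1-e^{-\varepsilon})\frac{g(y_i)}{h^q}\Big)\le\exp\{-(1-e^{-\varepsilon})W'/h^q\}.$$
By Markov's inequality, $\mathbb Q\{L<(1-\varepsilon)W'\}\le\exp(-\varepsilon^2W'/2h^q)\to0$. So the event $A=\{\theta\in\Theta,\ L\ge(1-\varepsilon)W'\}$ has $\mathbb Q(A)\to1$, uniformly over estimators.

Now let $P$ be the true joint law of $(\theta,y)$ under the same i.i.d. prior. Then $D(\mathbb Q\|P)=nK(Q')$. If this is zero, $P(A)\to1$. If $t\to\infty$, (5) gives $\log(1/P(A))\le(1-\varepsilon+o(1))t$, so $P(A)>\alpha$ eventually. ∎

To remove the truncation, project a rule $d(X)$ onto $[-h/2,h/2]$ or onto $[X-h/2,X+h/2]$. With $U=\mu$ or $U=Z$ respectively, the new error is at most $|d-\mu|\wedge h$ when $|U|\le h/2$, and at most $2|U|$ otherwise. Hence
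$$\rho(Q)\le\rho^h(Q)+2^qE_Q|U|^q1\{|U|>h/2\},\qquad U\in\{\mu,Z\}.\tag{8}$$
In particular $\rho^h(Q)=\rho(Q)$ when $|\mu|\le h/2$. So an admissible spike law with $k\to\infty$ makes $ka^q$ a lower bound.

**Lemma 6** *$V$ is a lower bound in each of the following cases.*

(a) *$p>q$ and $r^q=o(V)$.*

(b) *$(u+\Lambda)^q=o(V)$, and either $q\le2$ or $t=0$.*

(c) *$p\ge q$, and either $\eta\to0$ or $\eta^2\le2\tau$.*

*Proof.* For (a) and (b) we find $h$ with $h^q=o(V)$ such that the last term of (8) is $O(h^q/n)$ for all admissible $Q$. Proposition 5 then applies to a nearly optimal $Q$.

In (a) take $h=2r$ and $U=\mu$. The moment condition gives $nE|\mu|^q1\{|\mu|>r\}\le r^q$.

In (b) take $h=4(u+\Lambda)$ and $U=Z$. If $t=0$ then $Z\sim N(0,1)$, and $nE|Z|^q1\{|Z|>2\Lambda\}\to0$. If $q\le2$, apply the inequality $E_Qf\le D(Q\|P)+\log E_Pe^f$ to $f=\frac14Z^21\{|Z|>h/2\}$. This gives
$$E_QZ^21\{|Z|>h/2\}\le4\tau+8e^{-h^2/32}=O(h^2/n).$$
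Now multiply by $(h/2)^{q-2}$.

In (c), the rule $d=0$ shows that $V\le n\eta^q$. If $\eta^2\le2\tau$, this value is attained by $Q_{n,\eta}$. If $\eta\to0$, it is attained asymptotically by the prior on $\{\pm\eta\}$ with undistorted noise. Apply Proposition 5 with $h=2\eta$. ∎

**Lemma 7** *If $\Lambda=o(r)$, then $\Lambda^q=o(V_0)$. If $p\ge q$ or $\Lambda=o(r)$, then $V_0$ is a sure lower bound.*

*Proof.* If $\eta$ is bounded away from zero, then $V_0\asymp n$. Otherwise use (4). For $p\ge q$ we have $V_0\sim n\eta^q\ge r^q$. For $p<q$ we have $V_0\sim r^p\lambda^{q-p}$, and either $r^p>\sqrt n$ or $\lambda^2\ge\Lambda^2/2$. This proves the first assertion. The second follows from Lemma 6(b) and (c) with $t=0$, where the bounds supplied by Proposition 5 are sure. ∎

## 4 Threshold rules for squared error

We show in Sect. 8.1 that $G$ is continuous, concave and nondecreasing, with $G(0)=1$ and $G(x)=o(x)$ as $x\to\infty$.

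*Proof of Theorem 1.* Put $x=u^2/B$. We shall also prove that $V\sim B\psi(x)$.

*Upper bound.* Let $Q$ be admissible, and set $e=\delta_\lambda(X)-\mu$ and $m=|\mu|\wedge(\lambda+|Z|)$. If $\delta_\lambda(X)$ lies between $0$ and $\mu$, then $|e|\le m$. Otherwise $|e|=|Z|-\lambda$.

Define $\xi=(|Z|-\lambda)_+$ if $|\mu|\le\lambda$, and $\xi=|Z|$ if $|\mu|>\lambda$. Then $|e|\le m\vee\xi$ and $(m-\lambda)_+\le\xi$. With $a=m/\lambda$ it follows that
$$e^2\le\xi^2+\lambda^2\{a^2-(a-1)_+^2\}\le\xi^2+\lambda^2a^p\,G\big((a-1)_+^2/a^p\big).\tag{9}$$
The last step uses (2) when $a\ge1$ and $a^2\le a^p$ when $a<1$. At $a=0$ the last term is read as zero.

Put $x'=nE\xi^2/B$ and $b=(\eta/\lambda)^p$. Then $Ea^p\le b$ and $E(a-1)_+^2\le bx'$. The function $(b,s)\mapsto bG(s/b)$ is concave and nondecreasing in each variable. Jensen's inequality in (9) therefore gives $nEe^2\le B\psi(x')$.

Let $\xi_0$ be defined like $\xi$, with $Z$ replaced by the variable $Z_0$ of (6). Then
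$$E\xi_0^2\le e^{-\lambda^2/2}+Q(|\mu|>\lambda)\le2\eta^p,\qquad|\xi-\xi_0|\le|Z-Z_0|.$$
Hence $\sqrt{x'}\le\sqrt x+\sqrt{2\lambda^{p-2}}=\sqrt x+o(1)$. Since $\psi$ is concave, increasing and continuous with $\psi(0)=1$, we obtain
$$nEe^2\le(1+o(1))B\psi(x).$$
This bounds $V$. Taking $Q=\bar Q$, it also bounds the tail risk of $\delta_\lambda(y)$.

*Lower bound.* If $x\to\infty$, then $B\psi(x)\sim u^2$. Use $Q_{k,a}$ with $ka^2=u^2$. Because $u=o(r)$, it is admissible when $k\to\infty$ slowly enough.

Now let $x$ be bounded. Let $a$ be the maximizer in (2) and put $x_1=x-(a-1)^2a^{-p}\ge0$, so that
$$\psi(x)=a^{2-p}+x_1.\tag{10}$$
Fix $\varepsilon>0$, put $\lambda'=(1-\varepsilon)\lambda$, and choose a constant $A$ with $x_1A^{p-2}\le\varepsilon$. Let $Q$ be the following mixture:

- with probability $\pi_1=(1-\varepsilon)ba^{-p}$, take $\mu=a\lambda'$ and $X\sim N(\lambda',1)$;
- with probability $\pi_2=x_1bA^{-2}$, take $\mu=\pm A\lambda$ with a fair sign and, independently, $X\sim N(0,1)$;
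- with the remaining probability, which tends to $1$, use the null law.

Then $E|\mu|^p\le\eta^p$ and $2K(Q)\le\lambda^2\{\pi_1(a-1)^2+\pi_2A^2\}\le2\tau$, so $Q$ is admissible.

The second component contributes at least $\pi_2A^2\lambda^2$ to the risk of any rule. By the formula for the posterior variance of a two-point prior, the first and third together contribute at least
$$\pi_1(a\lambda')^2\,E\big[1+2\pi_1e^{\lambda'^2/2+\lambda'Z_0}\big]^{-1}\sim\pi_1(a\lambda')^2,$$
where we used $\pi_1\le e^{-\lambda^2/2}$. By (10), $n\rho(Q)\ge((1-\varepsilon)^3-o(1))B\psi(x)$. Finally $|\mu|=O(\lambda)$ and $\lambda^2=o(B)$, so Proposition 5 applies. ∎

*Proof of Corollary 2.* Here $t\sim xB/2\to\infty$.

Suppose first that $\limsup\kappa/\lambda\le1$, and take $\theta=0$. Fix $C$ and $\varepsilon\in(0,1)$, and form $k=\lceil C(r/\lambda)^p\rceil$ blocks of $\lfloor n/k\rfloor$ coordinates. For large $n$ each block has at least $e^{\lambda^2/2}$ coordinates. It therefore contains an observation above $(1+\varepsilon)\lambda>\kappa$ with probability at least $e^{-2\varepsilon\lambda^2}$. By independence, $P_0(L\ge CB)\ge e^{-3\varepsilon CB}$, which exceeds $\alpha$ if $\varepsilon$ is small. As $C$ is arbitrary, the ratio tends to infinity.

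Otherwise we may assume that $\kappa\ge\gamma^2\lambda$ for a constant $\gamma>1$. Put $B'=\gamma^{2-p}B$, and let $a,x_1$ be as in (10) for the argument $u^2/B'$. Let $\theta$ have $k=\lfloor(1-\varepsilon)(r/a\gamma\lambda)^p\rfloor$ entries equal to $a\gamma\lambda$, one entry equal to $((1-\varepsilon)x_1B')^{1/2}=o(r)$, and zeros elsewhere. Then $\theta\in\Theta$ for large $n$.

Let $\theta^*$ equal $\gamma\lambda$ on the first $k$ entries and zero elsewhere, so that $D(P_{\theta^*}\|P_\theta)\le(1-\varepsilon)t$. With $P_{\theta^*}$-probability tending to one, the rule vanishes at entry $k+1$ and at all but $o(k)$ of the first $k$ entries. By (5) and (10), we have $L\ge(1-2\varepsilon)B'\psi(u^2/B')$ with $P_\theta$-probability exceeding $\alpha$. Concavity and $\psi(0)=1$ give
$$B'\psi(u^2/B')\ge B\psi(u^2/B)+B'-B .$$
Taking $\varepsilon$ small completes the proof. ∎

## 5 Error spread over many coordinates

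We now prove Case 1 of Theorem 3. By Proposition 4 it is enough to show that $V$ is a lower bound.

*Suppose $2<q<p$.* We may assume that $r^q=o(n)$ or $r=o(u)$. In the first case $V\ge V_0\asymp\min(n\eta^q,n)$, and both terms are of larger order than $r^q$. In the second case, (7) with $a=rk^{-1/p}$ gives $V\ge k^{1-q/p}r^q$ eventually, for each fixed $k$. In both cases Lemma 6(a) applies.

For the rest of the section $q\le2$. When $p\ge q$, Lemma 6(c) allows us to assume that
$$\liminf\eta>0\quad\text{and}\quad\eta^2>2\tau .\tag{11}$$
Then $V_0\asymp n$, and $Q_{n,\sqrt{2\tau}}$ is admissible.

*Suppose $q<2$.* If $p\ge q$, then (11) and (7) give $V\ge\max(V_0,n^{1-q/2}u^q)$. If $p<q$, then (H) and Lemma 7 give $\Lambda^q=o(V)$, while (7) with $a=uk^{-1/2}$ gives $V\ge k^{1-q/2}u^q$ eventually, for each fixed $k$. In both cases Lemma 6(b) applies.

*Suppose $q=2$.* If $\tau\to\infty$, the rule $d(X)=X$ and (6) give $V\le n(1+\sqrt{2\tau})^2\sim u^2$. A spike law with $ka^2=u^2$ shows that $u^2$ is a lower bound. Here we take $k=n$ if $p\ge2$, and $k\to\infty$ slowly if $p<2$. If $\eta\to0$, then $p<2$ by (11), and this case was settled in Sect. 4.

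There remains the case $\eta\to\eta_0\in(0,\infty]$ and $\tau\to\tau_0<\infty$, in which $V\asymp n$. If $\tau_0=0$, use Lemma 6(b). If $p=\infty$ and $\eta_0<\infty$, use Lemma 6(a).

Otherwise choose a fixed law that is nearly optimal for the entropy bound $(1+\varepsilon)\tau_0$ and the moment bound $(1+\varepsilon)^{1/p}\eta_0$. When $\eta_0=\infty$, choose it nearly optimal among all finite moment bounds. Mix it with the null law, giving the latter weight $\varepsilon$. The result is a fixed law $Q$ that is admissible for all large $n$ and has $n\rho(Q)\ge(1-2\varepsilon)V$. Since $E_QZ^2<\infty$, (8) gives $\rho^h(Q)\to\rho(Q)$ as $h\to\infty$. Apply Proposition 5 with $h=n^{1/4}$. ∎

## 6 Error carried by a few coordinates

The function $\Gamma$ is nondecreasing in each argument and homogeneous of degree $q$. Taking $y=0$ in its definition gives the first inequality below. Taking $d=0$ and $d=y$ gives the other two:
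$$\Gamma(r,u,\Lambda)\ge(r\wedge u)^q,\qquad\Gamma(r,u,\Lambda)\le r^q\ \ (p\le q),\qquad\Gamma(r,u,0)\le u^q\ \ (q\ge2).\tag{12}$$
For $p<q$ and $a>0$, put $m=(r/a)^p$ and
$$\zeta(r,a)=\sup_{\|\theta\|_p\le r}\sum_i(|\theta_i|\wedge a)^q=a^q\big(\lfloor m\rfloor+(m-\lfloor m\rfloor)^{q/p}\big),\tag{13}$$
where $\theta$ ranges over finite sequences. We show in Sect. 8.2 that, for $p<q$,
$$\zeta(r,\Lambda)\le\Gamma(r,u,\Lambda)\le\zeta(r,\Lambda+2u),\tag{14}$$
and that $\Gamma(1,\cdot,\cdot)$ is positive and continuous on $[0,\infty)^2\setminus\{0\}$.

By a *centre* of the feasible set we mean a point $d(y)$ whose worst loss over that set is at most $\Gamma$ times a prescribed factor greater than $1$. Since $c_\Lambda$ is lower semicontinuous and the ball is compact, the worst loss of a fixed $d$ is measurable in $y$. A measurable centre can therefore be selected from a countable dense set.

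**Lemma 8** *Let $r\to\infty$, and let $u_0,\Lambda_0$ be finite constants with $0<u_0\le\liminf u/r$ and $0\le\Lambda_0\le\liminf\Lambda/r$. Fix $x<\Gamma(1,u_0,\Lambda_0)$ and $\varepsilon\in(0,1)$, and put $s=(1-\varepsilon)r$. There are priors on $\{\|\theta\|_p\le s\}$ such that*
$$\alpha^{-1}\inf_{\hat\theta}P(L\ge xs^q)\to\infty .$$
*If $\Lambda_0=0$, they use only a fixed number of coordinates.*

*Proof.* The feasible sets are bounded, so they have finite nets. We can therefore fix $k$, a vector $v\in\mathbb R^k$, and points $\vartheta^1,\dots,\vartheta^m$ feasible for $v$ with parameters $(1,u_0,\Lambda_0)$, such that $\max_j\|d-\vartheta^j\|_q^q\ge x$ for every $d$.

Form $k$ blocks of $N$ coordinates, where $N=\lfloor n/k\rfloor$ if $\Lambda_0>0$ and $N=1$ otherwise. Eventually $2\log N\ge\Lambda_0^2s^2$. Choose independent uniform positions $I=(I_1,\dots,I_k)$, one in each block. Let $\theta^j(I)$ have entries $s\vartheta^j_i$ at these positions and zeros elsewhere. Let $P_j$ be the law of $(I,y)$ when $\theta=\theta^j(I)$. The prior chooses $j$ uniformly.

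Let $\mathbb Q$ be defined like $P_j$, with $v$ in place of $\vartheta^j$. For any estimator, the events
$$A_j=\{\|\hat\theta(y)-\theta^j(I)\|_q^q\ge xs^q\}$$
cover the sample space. Fix $j$ with $\mathbb Q(A_j)\ge1/m$.

The event $A_j$ depends only on $y$ and on those $I_i$ for which $\vartheta_i^j\ne0$. On the $\sigma$-field they generate, $d\mathbb Q/dP_j$ is a product over blocks. We estimate its factors in $\mathbb Q$-probability. If $\vartheta_i^j\ne0$, the factor is $\exp\{s^2(v_i-\vartheta_i^j)^2/2+O_{\mathbb Q}(s)\}$. If $\vartheta_i^j=0$, the factor is
$$\frac1N\sum_{l\in\text{block }i}e^{sv_iy_l-s^2v_i^2/2}=\frac1Ne^{s^2v_i^2/2+O_{\mathbb Q}(s)}+O_{\mathbb Q}(1),$$
because each summand with $l\ne I_i$ has mean one. Hence, with $\mathbb Q$-probability tending to one,
$$\log\frac{d\mathbb Q}{dP_j}\le\frac{s^2}2c_{\Lambda_0}(\vartheta^j,v)+o(s^2)\le\frac{s^2u_0^2}2+o(s^2).$$
It follows that $m^{-1}P_j(A_j)\ge\exp\{-s^2u_0^2/2-o(s^2)\}$, uniformly over estimators. On the other hand, $\alpha\le\exp\{-r^2u_0^2/2+o(r^2)\}$. ∎

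*Proof of Case 2 of Theorem 3.* Assume that $(u/r,\Lambda/r)\to(u_0,\Lambda_0)\in[0,\infty]^2\setminus\{0\}$.

*Upper bound.* If either limit is infinite, then eventually $\Gamma=r^q$ by (12) and (14), and $\hat\theta=0$ suffices. Otherwise $r\to\infty$.

Fix $\varepsilon\in(0,1/2)$. Let $J=\{i:|\theta_i|>\varepsilon r\}$, and let $\theta'$ agree with $\theta$ on $J$ and vanish elsewhere. Then $|J|\le\varepsilon^{-p}$ and $\|\theta-\theta'\|_q^q\le\varepsilon^{q-p}r^q$. The variable
$$T=\sum_{i\in J}z_i^2+\sum_{i\notin J}\Big(z_i^2-\frac{\Lambda^2}{1-\varepsilon}\Big)_+$$
satisfies $E_\theta e^{(1-\varepsilon)T/2}\le\varepsilon^{-|J|/2}(1+\varepsilon^{-1/2}/n)^n\le C_\varepsilon$. So $(1-\varepsilon)T\le u^2+\varepsilon r^2$ outside an event of probability $o(\alpha)$. Put
$$u'^2=\frac{1+\varepsilon}{1-\varepsilon}(u^2+\varepsilon r^2),\qquad\Lambda'^2=\frac{1+\varepsilon}{1-\varepsilon}\Lambda^2+2\varepsilon r^2 .$$
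For $i\notin J$ we have $y_i^2\le(1+\varepsilon)z_i^2+2\varepsilon r^2$. Hence, outside the exceptional event,
$$c_{\Lambda'}(\theta',y)\le(1+\varepsilon)T\le u'^2 .$$

Let $\hat\theta$ be a centre of the feasible set with parameters $(r,u',\Lambda')$, or $0$ if that set is empty. Its loss is always $O(r^q)$, so the exceptional event adds $o(r^q)$ to the tail risk. Outside that event,
$$L^{1/q}\le(1+\varepsilon)\Gamma(r,u',\Lambda')^{1/q}+\varepsilon^{1-p/q}r .$$
Let $n\to\infty$ and then $\varepsilon\to0$, and use the continuity of $\Gamma$.

*Lower bound.* If $u_0>0$ and $\Lambda_0<\infty$, apply Lemma 8 with $(u_0\wedge1,\Lambda_0)$. By (12), replacing $u_0$ by $u_0\wedge1$ does not change the limit of $\Gamma/r^q$.

Otherwise $r=O(\Lambda)$, and $\Gamma\sim\zeta(r,\Lambda)\asymp r^q$ by (14). Let $a_1,\dots,a_k$ be $1-\varepsilon$ times the nonzero entries of the maximizer in (13). Then $k$ is bounded and $0<a_i\le(1-\varepsilon)\Lambda$. Place $a_i$ at a uniform position $I_i$ in the $i$th of $k$ blocks of length $N=\lfloor n/k\rfloor$.

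We may assume that $\|\hat\theta\|_q\le2r$, since any other value has larger loss than $0$. Then the set $H=\{l:|\hat\theta_l|>\varepsilon r\}$ has at most $(2/\varepsilon)^q$ elements. If the $i$th spike is deleted, $I_i$ becomes independent of $y$. The likelihood ratio of the original law to this one is $\exp(a_i^2/2+a_iz_{I_i})$. Therefore
$$P(I_i\in H)\le P(z_{I_i}>\varepsilon\Lambda/2)+n^{(1-\varepsilon/2)^2}(2/\varepsilon)^q/N\to0 .$$
With probability tending to one, $L\ge\sum_i(a_i-\varepsilon r)_+^q$. Letting $\varepsilon\to0$ shows that $\zeta(r,\Lambda)$ is a sure lower bound. ∎

## 7 Loss functions with $q>2$

In Cases 3 and 4, a few large errors are added to the usual error in the other coordinates. We begin with two lemmas on such sums.

**Lemma 9** *Split the coordinates into two groups with independent priors. Suppose that in group $j$, viewed as a separate problem, every estimator has $P\{\theta^{(j)}\in\Theta_j,\ L_j\ge x_j\}\ge\beta_j$. Then every estimator based on all the data has*
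$$P\{\theta\in\Theta_1\times\Theta_2,\ L\ge x_1+x_2\}\ge\beta_1\beta_2 .$$

*Proof.* Let $g_j(y^{(j)})$ be the infimum, over actions, of the posterior probability of the $j$th event. This probability is upper semicontinuous in the action, so countably many actions suffice and $Eg_j\ge\beta_j$. Given $y$, the two events are independent, with probabilities at least $g_1$ and $g_2$. Finally, $g_1$ and $g_2$ are independent. ∎

Write $z=z'+w$, where $w=\delta_\Lambda(z)$, so that $|z_i'|\le\Lambda$. The function $\|w\|_2$ is 1-Lipschitz in $z$, and $E_\theta\|w\|_2^2\le ne^{-\Lambda^2/2}=1$. Gaussian concentration and $\mathbb Q\le e^{u^2/2}P_\theta$ give
$$\mathbb Q(\|w\|_2>1+u+x)\le e^{-x^2/2},\qquad E_{\mathbb Q}\|w\|_2^m\le(u+C_m)^m\quad(m\ge1).\tag{15}$$

**Lemma 10** *Let $q>2$, and let $S$ satisfy $\Lambda^q=o(S)$ and $u^q=O(S)$. Suppose that $\hat\theta-\theta=f+b$, where $f_i$ is a 1-Lipschitz function of $z_i$ with $|f_i|\le2\Lambda$, and $E_{\mathbb Q}\|b\|_2^2=O(1+u^2)$. Then*
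$$E_{\mathbb Q}L\le(1+o(1))\big(E_\theta\|f\|_q^q+E_{\mathbb Q}\|b\|_q^q\big)+o(S).$$

*Proof.* By considering small, large and intermediate values of $|b_i/f_i|$, we see that
$$|f_i+b_i|^q\le(1+\varepsilon)(|f_i|^q+|b_i|^q)+C_\varepsilon|f_i|^{q-2}b_i^2 .$$
Couple $z$, under $\mathbb Q$, with a standard Gaussian vector $z^0$ so that $E\|z-z^0\|_2^2\le u^2$. Since $|f_i(z_i)-f_i(z_i^0)|\le|z_i-z_i^0|\wedge4\Lambda$,
$$|f_i(z_i)|^q\le(1+\varepsilon)|f_i(z_i^0)|^q+C_\varepsilon\Lambda^{q-2}(z_i-z_i^0)^2 .$$
Sum over $i$ and take expectations. The remainder is $O(\Lambda^{q-2}(1+u^2))=o(S)$. ∎

Taking $f=z'$ and $b=w$, we obtain for the raw data
$$E_{\mathbb Q}\|z\|_q^q\le(1+o(1))(nc_q+u^q).\tag{16}$$

### The case $p\le q$

*Lower bound.* Suppose that $u$ is bounded. If $p=q$ and $\eta\to0$, then $S\sim r^q\sim V_0$ by (4). Otherwise $r$ and $V_0$ tend to infinity, so $\bar\eta\sim\eta$ and again $S\sim V_0$. Lemma 7 applies.

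If $u\to\infty$, give the first coordinate the uniform prior on $\{\pm a\}$, where $a=(1-\varepsilon)(u\wedge r)$. Every estimator errs there by at least $a$ with probability at least $1-\Phi(a)$, and $(1-\Phi(a))/\alpha\to\infty$. On the other $n-1$ coordinates apply Lemma 7 with radius $(r^p-a^p)^{1/p}$. This radius is of order $r$ and is at least $n^{1/p}\bar\eta$. Lemma 9 shows that $S$ is a lower bound.

*Upper bound.* If $p=q$, and $u\ge r$ or $\eta\to0$, then $S\sim r^q$ and we take $\hat\theta=0$. In all other cases we may assume that $u<r$. If $p<q$, then (H) gives $S\sim u^q+V_0$.

If $u^q/n\to\infty$, or if $u^q=O(n)$ and $\eta\to\infty$, then (16) suffices.

If $p<q$ and $\eta\to0$, use $\delta_\lambda(y)$ and put $f_i=\delta_\lambda(\theta_i+z_i')-\theta_i$. Then $|f_i|\le\lambda+\Lambda\le2\Lambda$ and $|b_i|\le|w_i|$. By the result quoted after (4), Minkowski's inequality, and (15) with $\alpha=1$, we have $E_\theta\|f\|_q^q\le(1+o(1))V_0$. Lemmas 7 and 10 now give the bound.

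There remains the case $\eta\to\eta_0\in(0,\infty)$ and $u^q/n\to v<\infty$. Then $\tau\to0$. We use Proposition 4, splitting the risk in the manner of Brezis and Lieb (1983).

Let $Q_n\in\mathcal Q_n$ nearly maximize $\rho$. The $\mu$-marginals are tight and $K(Q_n)\to0$. By Pinsker's inequality, a subsequence converges weakly to a law $P$ under which $X|\mu\sim N(\mu,1)$. Moreover $m:=E_P|\mu|^p\le\eta_0^p$. By (16), $\limsup E_{Q_n}|Z|^q\le c_q+v$.

Write $\tilde\rho(m)=\rho(m^{1/p})$. Continuous functions of compact support are dense in $L^q$, so one of them, $g$, satisfies $E_P|X+g(X)-\mu|^q\le\tilde\rho(m)+\varepsilon$. The function $|X+g(X)-\mu|^q-|Z|^q$ is continuous and is $O(1+|Z|^{q-1})$. It is therefore uniformly integrable under the $Q_n$, and its expectations converge. Hence
$$\limsup\rho(Q_n)\le\tilde\rho(m)+v .$$
This finishes the proof when $p<q$, and also when $p=q$ and $m\le\eta_0^q-v$.

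If $p=q$ and $m>\eta_0^q-v$, repeat the argument with a rule $g(X)$ and the function $|g(X)-\mu|^q-|\mu|^q$. It gives
$$\limsup\rho(Q_n)\le\tilde\rho(m)+\eta_0^q-m\le\tilde\rho(\eta_0^q-v)+v .$$
The last step holds because $\tilde\rho$ is concave with $0\le\tilde\rho(m)\le m$, so its slope is at most one. This proves Case 3. ∎

### The case $p>q$

In Case 4 we have $n^{1/p}\Lambda=o(r)$, so $\eta\to\infty$. If $u^q=o(n)$, the result follows from (12), (16) and Lemma 7. Assume therefore that $n=O(u^q)$.

*Lower bound.* Put $r_1=r\wedge u$, and assume that $u/r_1\to u_0\in[1,\infty)$. By (12), monotonicity and homogeneity,
$$\Gamma(r,u,0)=\Gamma(r_1,u,0)\sim r_1^q\,\Gamma(1,u_0,0).$$
Apply Lemma 8 with radius $r_1$ and $\Lambda_0=0$. On the remaining $n-O(1)$ coordinates, Lemma 7 with radius $\varepsilon r$ gives the sure lower bound $nc_q$. The product of the two balls lies in $\Theta$, so Lemma 9 shows that $S$ is a lower bound.

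*Upper bound.* If $r\ge u$, then $\Gamma(r,u,0)=u^q$ and (16) suffices. Otherwise $r\asymp u$ and $S\asymp u^q$. Fix $\varepsilon\le1/4$, and let $y+v$ be a centre of
$$\{\vartheta:\|\vartheta\|_p\le(1+\varepsilon)r,\ \|y-\vartheta\|_2\le(1+\varepsilon)u\},$$
with $\ell_q$-radius at most $(1+2\varepsilon)\Gamma(r,u,0)^{1/q}$. Take $v=0$ if the set is empty. By (12), $\|v\|_q\le3u$ always.

Let $v'$ keep the entries of $v$ that exceed $\varepsilon u$ in modulus and set the others to zero. It has at most $(3/\varepsilon)^q$ nonzero entries, so $\|v'\|_2\le C_\varepsilon u$. Our estimator is $\hat\theta=y+v'$. Lemma 10 applies with $f=z'$ and $b=w+v'$, and $E_\theta\|f\|_q^q\le nc_q$. It remains to bound $E_{\mathbb Q}\|b\|_q^q$.

By (15), the event $\{\|w\|_2>(1+\varepsilon)u\}$ contributes $o(u^q)$. Outside this event, the point $\theta+z'=y-w$ belongs to the displayed set for large $n$, because $\|z'\|_p\le n^{1/p}\Lambda=o(r)$. Hence
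$$\|w+v\|_q\le(1+2\varepsilon)\Gamma(r,u,0)^{1/q}.$$

Among the indices with $v_i'=0$, let $J$ contain those with $|w_i|>\sqrt\varepsilon\,u$, and let $J'$ contain the rest. Then $|J|\le4/\varepsilon$, and
$$\|w+v'\|_q\le\|w+v\|_q+\|v_J\|_q+\|w_{J'}\|_q\le\|w+v\|_q+2\sqrt\varepsilon\,u+\big(4\varepsilon^{(q-2)/2}\big)^{1/q}u .$$
Let $n\to\infty$ and then $\varepsilon\to0$. This proves Case 4 and completes the proof of Theorem 3. ∎

## 8 Appendix

### 8.1 The function $\psi$

On $[1,\infty)$ the map $a\mapsto(a-1)^2a^{-p}$ increases from $0$ to $\infty$. The map $a\mapsto(2a-1)a^{-p}$ increases up to $a_*$ and then decreases. Here $a_*=p/(2p-2)$ for $p>1$, and $a_*=\infty$ for $p\le1$.

The graph of $\psi$ therefore begins with the curve $x=(a-1)^2a^{-p}$, $\psi=a^{2-p}$, $1\le a<a_*$. If $a_*<\infty$, it continues with slope one. Along the curve,
$$\frac{dx}{d\psi}=1+\frac{(2p-2)a-p}{(2-p)a^2}.$$
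The derivative of this expression has the sign of $p-(p-1)a$, which is positive for $a<a_*$. So $dx/d\psi$ increases from $0$ to $1$. Hence $G'=\psi'-1$ is nonnegative and decreases to zero, which gives the properties used in Sect. 4.

### 8.2 The function $\Gamma$ for $p<q$

For the lower bound in (14), let $a_1,\dots,a_k\le\Lambda$ be the nonzero entries of the maximizer in (13). Let $y$ consist of $N$ copies of each $a_i$. Any $\theta$ that keeps one copy of each and sets the others to zero has $c_\Lambda(\theta,y)=0$.

If $\|d\|_q>2r$, the loss at any such $\theta$ is at least $r^q\ge\zeta(r,\Lambda)$. Otherwise each group of copies contains a coordinate at which $|d_l|\le2rN^{-1/q}$. Keep these copies and let $N\to\infty$.

For the upper bound, take $d=\delta_{\Lambda+u}(y)$ and a feasible $\theta$. If $\theta_i=0$, then $|y_i|\le\Lambda+u$ and $d_i=0$. If $\theta_i\ne0$, then $|y_i-\theta_i|\le u$, so $|d_i-\theta_i|\le|\theta_i|\wedge(\Lambda+2u)$. This proves (14).

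Next, every feasible $\theta$ satisfies
$$\|\delta_\Lambda(y)-\delta_\Lambda(\theta)\|_2\le u,\qquad\|\delta_\Lambda(\theta)\|_p\le r,\qquad\|\theta-\delta_\Lambda(\theta)\|_q^q\le r^p\Lambda^{q-p}.$$
Therefore
$$\Gamma(r,u,\Lambda)^{1/q}\le\Gamma(r,u,0)^{1/q}+(r^p\Lambda^{q-p})^{1/q}.\tag{17}$$

Homogeneity and monotonicity give $\Gamma(1,cu,c\Lambda)\le c^q\Gamma(1,u,\Lambda)$ for $c\ge1$. This yields continuity in the open quadrant, and continuity in $u$ along the axis $\Lambda=0$. Inequalities (14) and (17) then give joint continuity at points of the two axes. Positivity follows from (12) and (14).

### 8.3 Proof of (3)

Let $Q$ be admissible with $v=E\mu^2>0$. Put $\beta=E(\mu X)/v$ and $s^2=E(X-\beta\mu)^2$. The best linear rule shows that $\rho(Q)\le vs^2/(\beta^2v+s^2)$. Nonnegativity of the relative entropy of $Q_{X|\mu}$ with respect to $N(\beta\mu,s^2)$ shows that
$$2K(Q)\ge(1-\beta)^2v+s^2-1-\log s^2 .$$
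Both inequalities are equalities when $\mu\sim N(0,v)$ and $X|\mu\sim N(\beta\mu,s^2)$. ∎
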